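# Relevancy, Filters and Wrappers Revisited: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsamardinos and Aliferis [9] showed that neither filters nor wrappers can afford to ignore the learner and the metric. No definition of relevancy that ignores one of them always yields optimal feature subsets, and black-box wrappers obey No Free Lunch. We prove this result by prescribing the score of each feature subset directly. The proof needs no statistical learner, no sample limit and no appeal to the No Free Lunch theorem. We also shorten the proof of their positive result, that the Markov Blanket of a target in a faithful Bayesian Network is its set of strongly relevant features, by cutting a path at a suitable node.

## 1 The Feature Selection Problem

In this section we fix the setting and identify the result to be proved.

Kohavi and John [2] argued that the best features depend on the learner that will use them. Tsamardinos and Aliferis [9] (hereafter TA) made this precise and proved a matching limitation for wrappers. Their main result has three parts, which are Theorems 1–3 both in their paper and here. Their optimal filter rests on a further theorem about Markov Blankets, which we prove in Section 5. We use none of their results in our proofs.

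Let $\Phi$ be a finite set of variables containing the target $T$ and at least one other feature. Let $X$ be a nonempty sample from a distribution $p$ over $\Phi$, and let $X\downarrow\phi$ be its columns in $\phi$. As in TA, the candidate subsets are

$$\mathcal X=\{\phi : T\in\phi\subseteq\Phi\},\qquad N=|\mathcal X|\ge 2 .$$

**Definition 1. Feature Selection Problems.** Given a learner $A$ and a real-valued metric $M$, the *score* of $\phi$ is $M(\phi,A(T,X\downarrow\phi))$. A solution of $FSP_1$ is a subset with maximum score for the given learner. A solution of $FSP_2$ is a pair $(\phi,A)$ with maximum score.

Where a fixed metric is required we use *accuracy*, the probability that the model classifies a fresh case correctly. Up to an additive constant, this is the metric that TA fix.

## 2 Relevancy and the Limits of Filters

In this section we show that scores can be prescribed at will, through either the metric or the learner. Both theorems on relevancy follow at once.

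### 2.1 Prescribing the Scores

For any $f:\mathcal X\to\mathbb R$, define a metric that ignores the model $h$:

$$M_f(\phi,h)=f(\phi). \tag{1}$$

For a binary target and any $f:\mathcal X\to[0,1]$, define a learner $A_f$ as follows:

> Given the columns $\phi$, return the model that answers 1 with probability $f(\phi)$, and 0 otherwise.

With $q=P(T=1)$, the accuracy of this model is

$$q\,f(\phi)+(1-q)\bigl(1-f(\phi)\bigr). \tag{2}$$

When $f$ takes only the values 0 and 1, the model is a constant and uses no randomness.

One may prefer to withhold the column names from the learner. In that case, relabel the values of the features so that no two features share a value. Any row then reveals $\phi$. The idea of recognizing features by their values is TA's.

### 2.2 Relevancy Must Depend on the Metric and the Learner

**Definition 2. Relevancy.** A *definition of relevancy* assigns to each distribution $p$ a nonempty family $\mathcal R(p)\subseteq\mathcal X$ of relevant subsets. It is *correct* for a problem if every relevant subset is a solution (for $FSP_2$, part of a solution).

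We exclude the empty family because it selects nothing and would be vacuously correct.

**Theorem 1.** *For every definition of relevancy, distribution and sample, there is a metric for which the definition is incorrect, both for $FSP_1$ with any learner and for $FSP_2$.*

*Proof.* Choose $\phi_0\in\mathcal R(p)$, and let $f$ be 0 at $\phi_0$ and 1 elsewhere. Under $M_f$, every other subset beats $\phi_0$, whatever the learner. $\square$

**Theorem 2.** *Let the metric be accuracy, and let $p$ be any distribution in which $T$ is binary and $q>1/2$. For every definition of relevancy and every sample, there is a learner for which the definition is incorrect for $FSP_1$.*

*Proof.* Take the same $f$. Under $A_f$, the subset $\phi_0$ scores $1-q$ and every other subset scores $q>1-q$. $\square$

Thus knowing the metric does not help. TA prove this for one distribution on two variables, with $q=0.6$, and for large samples.

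## 3 No Free Lunch for Wrappers

In this section the same two constructions give the limitation on wrappers. We use the search model of Wolpert and Macready [11], as TA do.

**Definition 3. Black-Box Wrapper.** A *black-box wrapper* evaluates subsets one at a time, without repetition, choosing each from the earlier subsets and their scores. Its rule may also depend on whatever is held fixed, such as the data. If it stops early, we continue through the remaining subsets in a fixed order. Its *trace* is the resulting sequence of scores $(y_1,\dots,y_N)$. A *performance measure* is any real function of the trace.

One such measure is the distance from the optimum after $m$ evaluations, $\max_{i\le N}y_i-\max_{i\le m}y_i$.

Let $\mathcal Y$ be a finite nonempty set of scores. We say that *No Free Lunch (NFL) holds* for a family of problems if two conditions are met. First, every $f:\mathcal X\to\mathcal Y$ is the score function of a problem in the family. Second, for every performance measure, all black-box wrappers have the same performance averaged uniformly over these $f$.

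**Theorem 3.** *NFL holds for $FSP_1$ in each of the following cases:*

*(a) The metric is unconstrained. The data and the learner are fixed arbitrarily, and $\mathcal Y$ is arbitrary.*

*(b) The learner is unconstrained. The metric is accuracy, the data are fixed with $q=1$, and $\mathcal Y\subseteq[0,1]$ is arbitrary.*

*Proof.* By (1) and (2), every $f$ is realized, by $M_f$ in case (a) and by $A_f$ in case (b).

Fix a wrapper. Its trace determines $f$: feed the scores $y_1,y_2,\dots$ back to the wrapper, and it names in turn the subset to which each belongs. So the map from functions to traces is an injection $\mathcal Y^{\mathcal X}\to\mathcal Y^N$. These sets have the same finite size, so it is a bijection. The average of a performance measure $g$ is therefore

$$|\mathcal Y|^{-N}\sum_{y\in\mathcal Y^N}g(y),$$

which does not depend on the wrapper. For a randomized wrapper, apply this to each outcome of its random choices and average. $\square$

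The bijection is a standard proof of NFL, found in Schumacher, Vose and Whitley [8]; see also [3, 6]. TA also take $q=1$ in case (b), and their construction covers $\mathcal Y=\{0,1\}$.

## 4 Scope and Comparison with the Original Proofs

Theorems 2 and 3(b) cannot be extended to every fixed metric. If $M(\phi,h)=-|\phi|$, then $\{T\}$ is the solution for every learner, and a wrapper can find it in one step. Choosing a particular metric, as TA do and as we have done, is therefore part of the statement.

For Theorem 1 the saving is small. Construction (1) is TA's, and we only remove a case distinction by penalizing a relevant subset instead of rewarding an irrelevant one.

For Theorem 2, TA design a distribution, analyze a Simple Bayes classifier in the sample limit, reverse its predictions, and examine three possible answers of the relevancy definition. For Theorem 3, they build a second distribution and a second learner, which decodes subsets from sums of powers of two, and then invoke NFL. Here the single learner $A_f$ replaces both constructions, and (2) is its entire analysis.

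## 5 Strong Relevancy and the Markov Blanket

We now turn to TA's positive result. All variables in this section are discrete. Write $F=\Phi\setminus\{T\}$, and write $\mathbf I(U;V\mid Z)$ when $U$ and $V$ are independent given $Z$.

**Definition 4. Strong Relevancy [2].** A feature $V\in F$ is *strongly relevant* if $\mathbf I(T;V\mid F\setminus\{V\})$ fails. Let $S$ be the set of such features.

**Definition 5. Markov Blanket.** A set $B\subseteq F$ *shields* $T$ if $\mathbf I(T;V\mid B)$ holds for each $V\in F\setminus B$. A *Markov Blanket* of $T$ is a minimal shielding set.

**Definition 6. Faithfulness.** Let $G$ be a directed acyclic graph on $\Phi$. A *path* has distinct nodes and may follow edges in either direction. An interior node is a *collider* if both of its edges on the path point into it. The path is *open given* $Z$ if each collider lies in $Z$ or has a descendant there, and no other node of the path lies in $Z$.

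The pair $(G,p)$ is a *faithful Bayesian Network* if, for all distinct $U,V\notin Z$, the relation $\mathbf I(U;V\mid Z)$ fails exactly when some path between $U$ and $V$ is open given $Z$.

The next statement contains TA's Theorem 5, together with the uniqueness that it presupposes.

**Theorem 4.** *In a faithful Bayesian Network, $B$ shields $T$ if and only if $S\subseteq B$. Hence $S$ is the unique Markov Blanket of $T$.*

*Proof.* Call a path a *collider path* if all its interior nodes are colliders; a single edge qualifies. The set $F\setminus\{V\}$ contains every interior node of every path from $T$ to $V$. So $V\in S$ exactly when a collider path joins $T$ to $V$.

Suppose $B$ omits some $V\in S$. Cut a collider path from $T$ to $V$ at *the first node after $T$ that is outside $B$*. The interior nodes of the initial segment are colliders in $B$, so the segment is open given $B$. Thus $B$ does not shield $T$.

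Conversely, suppose $B$ does not shield $T$. Take a path from $T$ to a feature outside $B$ that is open given $B$. Cut it at *the first node $W$ after $T$ that is not a collider*, which may be its last node. The initial segment is a collider path, so $W\in S$. The original path is open, so $W\notin B$. $\square$

Two consecutive nodes cannot both be colliders. A collider path from $T$ is therefore a single edge or has the form $T\to C\leftarrow V$. So $S$ is the set $L$ of parents of $T$, children of $T$, and other parents of those children. This is TA's Theorem 4, obtained as a consequence instead of a prerequisite.

Definition 6 is the perfect-map form of faithfulness, which TA's proofs also use. It conceals no needed work. Suppose we assume only that open paths imply dependence and that the Markov Condition holds, so that $p=\prod_U P(U\mid\text{parents of }U)$. The factors containing $T$ involve only $T$ and $L$, and the others cancel in $P(T\mid F)$. Averaging gives $P(T\mid B)=P(T\mid L)$ whenever $L\subseteq B\subseteq F$. Hence every superset of $L$ shields $T$, and $S\subseteq L$. The inclusion $L\subseteq S$ and the first cut use only that open paths imply dependence, so the theorem follows again.

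TA's proof first identifies the blanket with $L$, citing a textbook for shielding and arguing minimality and uniqueness separately. It then compares $L$ with $S$. Yu, Liu and Li [13, Corollary 1] also start from the graphical description, and finish with a mutual information calculation.

Nilsson et al. [4] obtain the equality for all strictly positive distributions, but their blanket must make the remaining features *jointly* independent of $T$. Reaching Definition 5 from their result needs a further use of faithfulness. Indeed, if $T$ is a noisy exclusive-or of two independent fair bits, both bits are strongly relevant, yet the empty set shields $T$.

The ingredients of our argument are known. Pellet and Elisseeff [5] find blankets by conditioning on all other variables. The description of blankets by collider paths is standard for mixed graphs [7, 10], and Cohen and Parmentier [1] use path arguments for more general blankets. The closest proof we know is Xiang's [12, Section 3.1], which treats mixed graphs through four path shapes and four inclusion steps. The two cuts are a case-free form of that reasoning, applied directly to $S$.

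## 6 Conclusions

The limitations of filters and wrappers have a common cause: an unconstrained metric or learner can assign the scores of feature subsets arbitrarily. Lowering one score defeats any definition of relevancy, and ranging over all scores makes all black-box wrappers equal on average. In a faithful network, two path cuts show that the strongly relevant features form the least shielding set. The theorems are TA's. Our contribution is the shorter route to them, which is the simplest we know.
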